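# Sufficient Impurity Decrease Is Generic for Oblique Splits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sufficient impurity decrease (SID) yields polynomial convergence rates for greedy oblique trees, but it must hold on every polytope, and it has been verified for only a few special models. We ask whether a typical regression function satisfies it. For $C^k$ functions of $d$ relevant features, we determine the interior of the SID class exactly. It consists of the functions whose first $k$ derivatives along a line never vanish simultaneously. This set is dense if and only if $k\ge 2d$. Below that threshold, SID fails for a generic member of a nonempty open set. We also prove SID for every real-analytic function and for every oblique tree with distinct leaf values. None of the constants depends on the number of irrelevant features. In contrast, SID for orthogonal splits fails on an open set of smooth functions when $d\ge3$. Oblique SID fails for the continuous XOR function and for an open family of ReLU networks with three neurons.

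## 1 Introduction

Much of the convergence theory for greedy regression trees rests on the sufficient impurity decrease condition (Chi et al., 2022; Mazumder and Wang, 2023; Xu et al., 2026). The condition asks that every cell admit a split removing a fixed fraction of the variance of the regression function. Chi (2025) extended it to sparse oblique splits and derived polynomial rates for high-dimensional oblique trees.

The oblique condition offers more splits than the orthogonal one, but it also has to hold on many more cells. These include slabs and needles of arbitrary orientation and thinness, on which a function may look nothing like its global shape. It is therefore unclear whether the resulting class is large or small. For continuous features, Chi (2025) verified the condition for linear functions and for certain step functions whose jump hyperplanes do not meet.

This paper asks whether oblique SID is the rule or the exception. Let the regression function depend on $d$ of the $p$ features. Our main result is that

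$$
\text{oblique SID holds on an open dense subset of } C^k([0,1]^d)\quad\Longleftrightarrow\quad k\ge 2d .
$$

The threshold comes from a characterization that holds for every $k$. SID survives all small $C^k$ perturbations of $f$ exactly when there is no point and direction at which the first $k$ directional derivatives of $f$ all vanish. A point and a direction have $2d-1$ degrees of freedom, so $2d$ derivatives are needed to exclude a common zero generically. The positive statement also has a quantitative form. After a small random polynomial perturbation of a $C^{2d+1}$ function, the guaranteed fraction of variance removed is polynomial in the size of the perturbation.

Our second contribution covers two families that the characterization does not reach. Every real-analytic function satisfies oblique SID. This includes all polynomials and all neural networks with analytic activations. Every step function on a convex partition also satisfies it, provided that touching pieces have different values. In particular, an oblique tree of any shape satisfies SID for almost every choice of leaf values. For orthogonal splits, we show that SID is generic neither among smooth functions of three or more variables nor among trees.

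Section 2 states the SID condition and gives a criterion for it on line segments. Section 3 presents the main results and their consequences for convergence rates, and Section 4 discusses their limits. Proofs are collected in the Supplementary Material.

### 1.1 Related work

For orthogonal splits, Chi et al. (2022) verified SID in a list of examples. Mazumder and Wang (2023) proved it for additive models whose components satisfy a locally reverse Poincaré inequality, and Xu et al. (2026) used SID to obtain pointwise rates. Our Condition 3 is related to the reverse Poincaré inequality, but is imposed on all segments and needs no additive structure. Klusowski (2019) used a marginal non-flatness condition to study the balance of orthogonal splits. Blum et al. (2023) introduced a probabilistic version of SID and verified it, for their randomized splitting rule, on a quadratic that violates orthogonal SID. Smoothed analyses of decision trees have perturbed the distribution of Boolean features (Brutzkus et al., 2020; Blanc et al., 2021), whereas we perturb the regression function.

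For oblique splits, the closest work is Chi (2025), whose continuous-feature examples are special cases of Theorems 2 and 3 below. That paper suggests that SID might be verifiable for sums of ridge functions. We find that it holds for analytic profiles and can fail for ReLU profiles. Cattaneo et al. (2024) obtained logarithmic rates for sums of ridge functions, and polynomial rates under further assumptions on the fitted tree. We know of no earlier genericity theorem or characterization for either form of SID.

Several of our tools are borrowed. Bounding impurity decrease through a ridge expansion follows Cattaneo et al. (2024), and the expansion we use is of the type in Barron (1993). Finite order of contact with lines is a standard hypothesis in harmonic analysis (Bruna et al., 1988). Bernstein and Remez inequalities for analytic families are known (Françoise and Yomdin, 1997; Brudnyi, 1999), and we use the Noetherian argument from that literature. Perturbation by random polynomials follows Sauer et al. (1991). Lemma 5 adapts the moment proof of the local support theorem for the Radon transform (Strichartz, 1982).

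### 1.2 Notation

Let $1\le d\le p$ and $Q=[0,1]^d$. For $f:Q\to\mathbb R$, put $m_f(x)=f(x_1,\dots,x_d)$ on $[0,1]^p$. We write $|x|$ for the Euclidean norm, $B(x,r)$ for an open ball, and $\operatorname{osc}_Jf=\sup_Jf-\inf_Jf$. Positive and negative parts are $x_+$ and $x_-$. Directional derivatives are $\partial_v^jf=(v^\top\nabla)^jf$. The Banach space $C^k(Q)$ carries the norm

$$\|f\|_k=\max\{|\partial_v^jf(x)|:0\le j\le k,\ x\in Q,\ |v|=1\}.$$

A set is *meagre* if it is a countable union of nowhere dense sets. The positive constants $c$ and $C$ may change from line to line.

## 2 Sufficient impurity decrease for oblique splits

### 2.1 Population impurity decrease

The following condition on the feature vector $\boldsymbol X$ is assumed throughout.

**Condition 1.** $\boldsymbol X$ has a density $h$ with $g\le h\le\kappa g$, where $\kappa\ge1$ and $g$ is a log-concave function that is positive on $(0,1)^p$ and zero outside $[0,1]^p$.

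Taking $g$ constant covers all densities bounded above and below. Truncated Gaussian distributions with any nonsingular covariance are covered with $\kappa=1$.

A *cell* $\boldsymbol t$ is an intersection of $[0,1]^p$ with finitely many halfspaces that has positive volume. A subscript $\boldsymbol t$ denotes conditioning on $\boldsymbol X\in\boldsymbol t$. Let $\mathcal A_s$ be the set of halfspaces whose normal vector has at most $s$ nonzero coordinates. For a regression function $m$ and a halfspace $A$ with $q=\mathbb P_{\boldsymbol t}(A)$, the impurity decrease is

$$
\Delta(\boldsymbol t,A)=\operatorname{Var}_{\boldsymbol t}\big(\mathbb E_{\boldsymbol t}[m\mid \boldsymbol 1_A]\big)=\frac{\operatorname{Cov}_{\boldsymbol t}(m,\boldsymbol 1_A)^2}{q(1-q)},\tag{1}
$$

with $\Delta=0$ when $q\in\{0,1\}$. As a function of $m$, $\Delta^{1/2}$ is a seminorm bounded by $\operatorname{Var}_{\boldsymbol t}(m)^{1/2}$. By the law of total variance, the condition of Chi (2025) reads as follows.

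**Condition 2.** For $\alpha_0\in[0,1)$ and $s_0\ge1$, we write $m\in\mathrm{SID}(\alpha_0,s_0)$ if every cell $\boldsymbol t$ satisfies

$$\sup_{A\in\mathcal A_{s_0}}\Delta(\boldsymbol t,A)\ge(1-\alpha_0)\operatorname{Var}_{\boldsymbol t}(m).$$

The ambient dimension can be removed at the outset. Let $\nu$ be the law of $(X_1,\dots,X_d)$ given $\boldsymbol X\in\boldsymbol t$. Let $\mu$ be the same law when the density of $\boldsymbol X$ is proportional to $g$. Marginals of log-concave functions are log-concave (Prékopa, 1973), so

$$
\mu\text{ has a log-concave density supported in }Q,\qquad \kappa^{-1}\mu\le\nu\le\kappa\mu.\tag{2}
$$

Our proofs that SID holds use no other information about the cell.

### 2.2 A criterion on line segments

**Condition 3.** $f\in C^1(Q)$, and there are $M\ge1$ and $k\ge1$ with the following property. For all $x,y\in Q$ and every interval $J\subseteq[0,1]$ of length $|J|>0$, the function $\varphi(t)=f(x+t(y-x))$ satisfies

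$$\max_{[0,1]}|\varphi'|\le M|J|^{-k}\operatorname{osc}_J\varphi .$$

This prevents $f$ from being almost constant on one part of a segment while varying on another. The condition is invariant under affine changes of coordinates, so the shape of a cell will play no role.

**Proposition 1.** *Under Condition 3, $m_f\in\mathrm{SID}(\alpha_0,d)$ with $1-\alpha_0=c\,\kappa^{-3}M^{-2d-2}$, where $c>0$ depends only on $d$ and $k$.*

The proof is in Section B.1.

## 3 Analysis of the SID function class

### 3.1 Smooth regression functions

For $f\in C^k(Q)$, define

$$
D_kf(x,v)=\max_{1\le j\le k}|\partial_v^jf(x)|,\qquad \tau_k(f)=\min_{x\in Q,\ |v|=1}D_kf(x,v).
$$

We compare the two sets

$$
\mathcal T_k=\{f\in C^k(Q):\tau_k(f)>0\},\qquad
\mathcal S_k=\{f\in C^k(Q):m_f\in\mathrm{SID}(\alpha,p)\text{ for some }\alpha<1\}.
$$

The set $\mathcal T_k$ is open because $\tau_k$ is 1-Lipschitz. The definition of $\mathcal S_k$ permits all splits, so a function outside $\mathcal S_k$ violates SID at every sparsity level. Theorem 1 is proved in Section A.1.

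**Theorem 1.** *Let $k\ge1$.*

*(i) Every $f\in\mathcal T_k$ has a neighborhood $U$ in $C^k(Q)$ and a constant $\alpha_0<1$ such that $m_{\tilde f}\in\mathrm{SID}(\alpha_0,d)$ for all $\tilde f\in U$. Both depend only on $f$, $k$ and $\kappa$.*

*(ii) The interior of $\mathcal S_k$ is $\mathcal T_k$, and $\mathcal S_k\setminus\mathcal T_k$ is meagre.*

*(iii) $\mathcal T_k$ is dense in $C^k(Q)$ if and only if $k\ge2d$.*

*Consequently, SID holds on an open dense set when $k\ge2d$. When $k<2d$, there is a nonempty open set within which SID holds only on a meagre subset.*

Condition 2 involves the feature distribution, but $\mathcal T_k$ does not. Whether SID holds stably is therefore a property of the function alone, and it can be checked one point and one direction at a time.

A topologically generic set can still have probability zero. Corollary 1, proved in Section B.2, shows that this does not happen here. Let $P_\theta$ be the polynomial of degree at most $2d$ on $\mathbb R^d$ with coefficient vector $\theta$.

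**Corollary 1.** *Let $f\in C^{2d}(Q)$, and let $\theta$ be uniform on the centered Euclidean ball of radius $\sigma\in(0,1]$. Almost surely, $m_{f+P_\theta}\in\mathrm{SID}(\alpha_0,d)$ for some $\alpha_0<1$. If moreover $\|f\|_{2d+1}\le1$ and $\delta\in(0,1)$, then with probability at least $1-\delta$ one may take*

$$1-\alpha_0=c\,\kappa^{-3}(\delta\sigma^{2d})^{(2d+1)(2d+2)},$$

*where $c>0$ depends only on $d$.*

Many familiar functions are constant along some line and thus lie outside every $\mathcal T_k$. Examples are $x_1x_2$ and all linear functions with $d\ge2$. By Theorem 1(ii), arbitrarily small perturbations of them violate SID. The functions themselves satisfy it, by the next result, which is proved in Section A.2.

**Theorem 2.** *If $f$ is real-analytic on a neighborhood of $Q$, then $m_f\in\mathrm{SID}(\alpha_0,d)$ for some $\alpha_0<1$ depending only on $f$ and $\kappa$. If $f$ is a polynomial, $\alpha_0$ depends only on its degree, $d$ and $\kappa$.*

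### 3.2 Piecewise constant regression functions

Let $L_1,\dots,L_N$, with $N\ge2$, be closed convex sets that have nonempty, pairwise disjoint interiors and union $Q$. Let $f=v_i$ on the interior of $L_i$. Denote by $\gamma$ the ratio of the smallest nonzero $|v_i-v_j|$ to the largest. Denote by $\delta_0$ the least distance between two pieces with equal values, with $\delta_0=1$ if all values are distinct.

**Theorem 3.** *Suppose that $v_i\ne v_j$ whenever $i\ne j$ and $L_i\cap L_j\neq\emptyset$. Then $m_f\in\mathrm{SID}(\alpha_0,d)$ for some $\alpha_0<1$ depending only on $d$, $\kappa$, $N$, $\gamma$ and $\delta_0$.*

The proof is in Section A.3. The jump hyperplanes may intersect, and no monotonicity is required. For a tree with distinct leaf values, the constant does not depend on the sizes or shapes of the leaves.

The following examples, verified in Section B.3, mark the limits of Theorems 2 and 3. Write $u_j=x_j-\frac12$.

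**Example 1.** The continuous XOR function $m(x)=\operatorname{sign}(u_1u_2)$ belongs to no class $\mathrm{SID}(\alpha_0,s_0)$.

**Example 2.** Let $m(x)=\sum_{i=1}^3c_i(w_i^\top x-b_i)_+$. Suppose that the $w_i$ are linearly independent, that the three hyperplanes share a point of $(0,1)^p$, and that the $c_i$ are nonzero and not all of one sign. Then $m$ belongs to no class $\mathrm{SID}(\alpha_0,s_0)$.

Example 1 contrasts with XOR on binary features, which does satisfy oblique SID (Chi, 2025). It violates the hypothesis of Theorem 3 only at the center of the square, and making its four values distinct restores SID. The hypotheses of Example 2 are open conditions on the network parameters, so that failure persists when the parameters are perturbed.

### 3.3 Comparison with orthogonal and sparser splits

By *orthogonal SID* we mean the condition of Chi et al. (2022), that is, Condition 2 with $s_0=1$ and with cells restricted to axis-parallel boxes.

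**Proposition 2.** *Let $\boldsymbol X$ be uniform.*

*(i) If $d\ge3$ and $k\ge3$, orthogonal SID fails on a nonempty open subset of $C^k(Q)$.*

*(ii) Orthogonal SID fails for every function obtained from Example 1 by a sufficiently small change of its four values.*

For $k\ge2d\ge6$, Theorem 1 and Proposition 2 together give an open set of smooth functions on which oblique SID always holds and orthogonal SID always fails. The next result shows that the sparsity level $d$ cannot be lowered for smooth functions.

**Proposition 3.** *Let $f\in C^1(Q)$ have all $d$ partial derivatives nonzero at some point. Then $m_f\notin\mathrm{SID}(\alpha_0,s_0)$ for every $s_0<d$ and $\alpha_0<1$. This applies to every $f\in\mathcal T_k$.*

For a generic smooth function, the parameter $s_0$ of Condition 2 thus equals the number of relevant features. Both propositions are proved in Section B.4.

### 3.4 Convergence rates

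Consider the setting of the convergence theorem in Section 3.2 of Chi (2025). It assumes bounded, independent, centered noise, a bounded feature density, $p\le n^{K_0}$, a fixed split sparsity $s\ge s_0$, and that paper's conditions on ties and on the sampling of directions. The theorem states that, for bounded $m\in\mathrm{SID}(\alpha_0,s_0)$, depth $H=O(\log n)$ and large $n$, the greedy tree $\widehat m$ over all $s$-sparse splits satisfies

$$
\mathbb E[\widehat m(\boldsymbol X)-m(\boldsymbol X)]^2\le C\big(\alpha_0^H+2^H\sqrt{H/n}\,\log n\big).\tag{3}
$$

With the tolerances in that theorem set to $n^{-1/2}$, the same bound holds for the progressive tree. It suffices to use $B\ge Cp^{s_0}n^{s_0/2}\log n$ candidate directions and at least $n2^HB\log(2^HB)$ draws from them.

Taking $\alpha_0\in(0,1)$ and $H=\lfloor \log n/(2\log(2/\alpha_0))\rfloor$ in (3) gives the following.

**Corollary 2.** *In this setting, let $s\ge d$. Let $f$ belong to some $\mathcal T_k$, or satisfy the hypotheses of Theorem 2 or Theorem 3. Then both trees have risk $O(n^{-\beta}(\log n)^{3/2})$ for $m_f$, where*

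$$\beta=\frac{\log(1/\alpha_0)}{2\log(2/\alpha_0)}>0$$

*does not depend on $p$.*

## 4 Discussion

Oblique SID holds for typical sufficiently smooth functions, for all analytic functions, and for typical trees. The corresponding statements for orthogonal splits are false. The advantage of oblique splits in this respect therefore extends well beyond specially constructed interactions.

Two limitations remain. First, our lower bounds on $1-\alpha_0$ are small and generally depend on $f$, and we do not claim that the exponent in Corollary 2 is sharp. Second, our negative results concern the SID condition itself. A greedy tree may never produce the offending cells, or may incur little error on them. It would be interesting to know the least smoothness at which its approximation error generically decays geometrically with depth.

---

# Supplementary Material

Section A proves the theorems, and Section B proves the remaining statements of the main text. Both use the lemmas of Section C, which do not depend on them.

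## A Proofs of Theorems

### A.1 Proof of Theorem 1

**Part (i).** Let $\tau=\tau_k(f)>0$, and let $\epsilon_k$ be the constant of Lemma 1. By uniform continuity, choose $\ell_0\in(0,1]$ such that $|\partial_v^kf(x)-\partial_v^kf(y)|\le\epsilon_k\tau/4$ whenever $|v|=1$ and $|x-y|\le\ell_0$.

Suppose $\|\tilde f-f\|_k<\epsilon_k\tau/8$. Then $\tau_k(\tilde f)\ge\tau/2$, and the corresponding increments of $\partial_v^k\tilde f$ are at most $\epsilon_k\tau/2$. Hence Lemma 1 applies to $\tilde f$ with this $\ell_0$ and with $L=2(\|f\|_k+\tau)/\tau$. Proposition 1 gives (i).

**Part (ii).** We first show that

$$\text{every }f\in C^k(Q)\setminus\mathcal T_k\text{ is a limit of functions outside }\mathcal S_k.\tag{A.1}$$

Let $D_kf(x,v)=0$ with $|v|=1$. We make three changes to $f$, each arbitrarily small in $C^k(Q)$.

First, choose an interior point $x'$ near $x$ and subtract the polynomial

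$$y\mapsto\sum_{j=1}^k\partial_v^jf(x')\,\frac{(v^\top(y-x'))^j}{j!}.$$

Its norm tends to zero as $x'\to x$. We may therefore assume that $x$ is an interior point.

Second, put $\varphi(t)=f(x+tv)-f(x)$. Then $\varphi^{(j)}(t)=o(|t|^{k-j})$ for $0\le j\le k$. Let $\chi$ be smooth, equal to one on $[-1,1]$ and supported in $[-2,2]$. By the Leibniz rule, the $C^k$ norm of $\chi(t/\delta)\varphi(t)$ tends to zero with $\delta$. Subtract this function, evaluated at $t=v^\top(y-x)$. The new function is constant on the segment $\{x+tv:|t|\le\delta\}$, which lies in the interior of $Q$ for small $\delta$.

Third, choose pairwise disjoint closed intervals $I_2,I_3,\dots$ in $[-\delta,\delta]$. Let $b_i$ be a smooth $(1/i)$-bump in the sense of Lemma 2, rescaled to $I_i$ and extended by zero. Add $\sum_ic_ib_i(v^\top(y-x))$, with $c_i>0$ so small that the series has arbitrarily small $C^k$ norm. Apply Lemma 2 with the last $p-d$ coordinates fixed at $1/2$. It shows that the result lies outside $\mathcal S_k$, which proves (A.1).

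The set $\mathcal T_k$ is open and is contained in $\mathcal S_k$ by (i). By (A.1), it is the whole interior of $\mathcal S_k$.

Next, let $\mathcal S_{k,j}=\{f\in C^k(Q):m_f\in\mathrm{SID}(1-1/j,p)\}$. On a fixed cell, both $\sup_A\Delta(\boldsymbol t,A)^{1/2}$ and $\operatorname{Var}_{\boldsymbol t}(m_f)^{1/2}$ are 1-Lipschitz in the supremum norm of $f$. Thus $\mathcal S_{k,j}$ is closed. The closed set $\mathcal S_{k,j}\setminus\mathcal T_k$ has empty interior by (A.1). The union of these sets over $j$ is $\mathcal S_k\setminus\mathcal T_k$, which is therefore meagre.

**Part (iii), $k\ge2d$.** Let $f\in C^{2d}(Q)$, and let $\theta$ be as in Corollary 1. For $z=(x,v)\in Q\times\mathbb S^{d-1}$, put

$$G_j(z)=\partial_v^j(f+P_\theta)(x),\qquad 1\le j\le 2d.$$

The linear map $\theta\mapsto(\partial_v^jP_\theta(x))_{1\le j\le2d}$ is onto $\mathbb R^{2d}$, as the polynomials $(v^\top(y-x))^j/j!$ show. By compactness, its least singular value is bounded below uniformly in $z$. Hence $(G_1(z),\dots,G_{2d}(z))$ has a density bounded by $C\sigma^{-2d}$.

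Uniformly over $|\theta|\le1$, the functions $G_1,\dots,G_{2d-1}$ are Lipschitz in $z$, and $G_{2d}$ has a modulus of continuity $\omega$ with $\omega(\eta)\to0$. For $\eta\le1$, take an $\eta$-net of $Q\times\mathbb S^{d-1}$ with at most $C\eta^{-(2d-1)}$ points. If $\tau_{2d}(f+P_\theta)\le\eta$, then at some net point we have $|G_j|\le C\eta$ for all $j<2d$ and $|G_{2d}|\le\eta+\omega(\eta)$. A union bound gives

$$\mathbb P\{\tau_{2d}(f+P_\theta)\le\eta\}\le C\sigma^{-2d}(\eta+\omega(\eta)),\tag{A.2}$$

where $C$ depends only on $d$ and an upper bound for $\|f\|_{2d}$. Letting $\eta\to0$ shows that $\tau_{2d}(f+P_\theta)>0$ almost surely. For $f\in C^k(Q)$ we have $\tau_k\ge\tau_{2d}$, and $\sigma$ is arbitrary. So $\mathcal T_k$ is dense.

**Part (iii), $k\le2d-1$.** Use coordinates $(t,y_1,\dots,y_{d-1})$ with origin at the center of $Q$, and let

$$f_0=t^{2d}+\sum_{i=1}^{d-1}y_it^{2i-1}.$$

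For $v=(1,b_1,\dots,b_{d-1})$, the number $\partial_v^jf_0(t,y)/j!$ is the coefficient of $u^j$ in

$$(t+u)^{2d}+\sum_{i=1}^{d-1}(y_i+ub_i)(t+u)^{2i-1}.$$

Put $z_{2i-1}=y_i$ and $z_{2i}=b_i$ for $i<d$, and put $z_{2d-1}=2dt$. For $1\le j\le2d-1$, the coefficient of $u^j$ is $z_j+O(|z|^2)$.

Set $z_j=0$ for $j>k$, and define $\Phi_f(z)=(\partial_v^jf(t,y)/j!)_{1\le j\le k}$ near $0\in\mathbb R^k$. Then $\Phi_{f_0}(z)=z+O(|z|^2)$ and $|\Phi_f-\Phi_{f_0}|\le C\|f-f_0\|_k$. By Lemma 6, $\Phi_f$ has a zero for every $f$ in a neighborhood of $f_0$. That neighborhood is disjoint from $\mathcal T_k$. ∎

### A.2 Proof of Theorem 2

The functions $F_j(x,v)=\partial_v^jf(x)$ are analytic in $(x,v)$, and $F_{j+1}=v^\top\nabla_xF_j$. The ring of germs of real-analytic functions at a point is Noetherian. So each point of $Q\times\mathbb S^{d-1}$ has a neighborhood in $\mathbb R^{2d}$ and an index $k$ for which

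$$F_{k+1}=\sum_{j=1}^kc_jF_j$$

with analytic coefficients $c_j$. Applying $v^\top\nabla_x$ gives a relation of the same form for $k+1$ on the same neighborhood, and then for every larger index. By compactness, there are a single $k$ and a constant $C_0\ge1$ such that

$$|\partial_v^{k+1}f(x)|\le C_0D_kf(x,v)\qquad\text{for all }x\in Q,\ |v|=1.$$

Apply Grönwall's inequality to the vector $(\partial_v^jf(x+tv))_{1\le j\le k}$. It gives $D_kf(x+tv,v)\le L\,D_kf(x,v)$ whenever $x$ and $x+tv$ lie in $Q$, with $L=e^{C_0\sqrt d}$. Integrating the bound on $\partial_v^{k+1}f$ then gives

$$|\partial_v^kf(x+tv)-\partial_v^kf(x)|\le C_0L|t|\,D_kf(x,v).$$

Lemma 1 applies with $\ell_0=\epsilon_k/(C_0L)$, and Proposition 1 yields SID.

If $f$ is a polynomial of degree at most $k$, then $\partial_v^kf$ does not depend on $x$. Lemma 1 then applies with $L=\ell_0=1$. ∎

### A.3 Proof of Theorem 3

Constants in this proof depend only on $d,\kappa,N,\gamma,\delta_0$. Rescale $f$ so that $\max_{i,j}|v_i-v_j|=1$, and let $\mu,\nu$ be as in (2). The variance may be carried by a set of arbitrarily small probability $\varepsilon$. We look for a halfspace whose probability and whose covariance with $f$ are both of order $\varepsilon$.

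**Step 1: A halfspace of the right probability.** Let $\bar f=\mathbb E_\nu f$, and let $v$ be a value of $f$ nearest to $\bar f$. Then $|f-\bar f|\ge\gamma/2$ wherever $f\ne v$. Put $\varepsilon=\mu(f\ne v)$, so that

$$\operatorname{Var}_\nu(f)\le\mathbb E_\nu(f-v)^2\le\kappa\varepsilon.\tag{A.3}$$

We may assume $\varepsilon>0$. Label the pieces so that $L_1$ has the largest $\mu$-measure among those with value $v$, and $L_2$ has the largest among the others.

We use the isoperimetric inequality of Lovász and Simonovits (1993). If a convex body of diameter $D$ is partitioned into measurable sets $S_1,S_2,S_3$ with $\operatorname{dist}(S_1,S_2)\ge\delta_0$, then every log-concave probability measure on it satisfies

$$\mu(S_3)\ge(\delta_0/D)\min\{\mu(S_1),\mu(S_2)\}.$$

Take for $S_1$ a piece other than $L_1$ with value $v$, and for $S_2$ the union of the remaining pieces with that value. Since $\mu(S_2)\ge\mu(L_1)\ge\mu(S_1)$, we get $\mu(S_1)\le\sqrt d\,\varepsilon/\delta_0$. Thus $\mu(Q\setminus L_1)\le C\varepsilon$.

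By convex separation, there is an open halfspace $G$ that contains the interior of $L_2$ and is disjoint from $L_1$. It satisfies

$$\varepsilon/N\le\mu(L_2)\le\mu(G)\le C\varepsilon.\tag{A.4}$$

**Step 2: Normalization.** Choose affine coordinates $y$ in which $\mu(\cdot\mid G)$ is isotropic and $G=\{y_1>-r'\}$. Let $\rho$ be the density of $\mu/\mu(G)$ in these coordinates. It is log-concave on all of $\mathbb R^d$. Lemma 3, applied to $\rho\boldsymbol 1_G$, gives $r'\ge r$, $\rho(0)\ge1/K$, and $\rho(y)\le Ke^{-a|y|}$ on $G$.

If $y_1<-r/2$, put $\lambda=r/(2|y_1|)$. Then $\lambda y\in G$, and

$$\rho(y)^\lambda\rho(0)^{1-\lambda}\le\rho(\lambda y)\le Ke^{-a\lambda|y|}.$$

Hence $\rho(y)\le K^{2/\lambda}e^{-a|y|}$. Combining the two cases gives

$$\rho(y)\le C\exp\{-a|y|+C(y_1)_-\}\qquad\text{for all }y\in\mathbb R^d.\tag{A.5}$$

**Step 3: A ball inside $L_2$.** By (A.4), $\int_{L_2}\rho\ge c_1$ for a constant $c_1>0$. Choose $c_2>0$ with $\int\min\{c_2,Ke^{-a|y|}\}\,dy\le c_1/2$. The convex set $L_2\cap G\cap\{\rho\ge c_2\}$ then has $\rho$-mass at least $c_1/2$, and so has volume at least $c_1/(2K)$. By the exponential bound, it lies in a ball $B(0,R)$ of constant radius. A convex set with these two properties contains a ball of constant radius $\delta$.

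**Step 4: The split.** Let $F$ be the product of $f-\bar f$ and the density of $\nu/\mu(G)$. Then $|F|\le\kappa\rho$. On the ball of Step 3, $F$ has constant sign and $|F|\ge\gamma c_2/(2\kappa)$. By (A.5) and Lemma 5, there is a halfspace $A$ with $\int_A\rho\le C$ and $|\int_AF|\ge c$. This means that

$$\nu(A)\le C\mu(G),\qquad|\operatorname{Cov}_\nu(f,\boldsymbol 1_A)|\ge c\mu(G).$$

By (1), (A.4) and (A.3), the impurity decrease of $A$ is at least $c\mu(G)\ge c\operatorname{Var}_\nu(f)$. The split involves only the first $d$ features. ∎

## B Proofs of Propositions, Corollaries, and Examples

### B.1 Proof of Proposition 1

Let $\mu,\nu$ be as in (2). By (1), it suffices to find a halfspace $A\subset\mathbb R^d$ with

$$\operatorname{Cov}_\nu(f,\boldsymbol 1_A)^2\ge c\,\kappa^{-3}M^{-2d-2}\operatorname{Var}_\nu(f).\tag{B.1}$$

Both (B.1) and Condition 3 are affine invariant. We may therefore assume that $\mu$ is isotropic, with $Q$ replaced by its affine image. By Lemma 3, $B(0,r)\subseteq Q$, and $\nu$ has density at least $1/(\kappa K)$ on this ball. Let $\omega$ be the oscillation of $f$ on the closed ball $\{|x|\le r/2\}$.

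Take $x\in Q$ and $|z|\le r/4$. The segment from $z$ to $x$ stays in that closed ball for at least a fraction $(1+4|x|/r)^{-1}$ of its length. Condition 3 gives

$$\max\big\{|f(x)-f(z)|,\ |(x-z)^\top\nabla f(x)|\big\}\le M(1+4|x|/r)^k\omega.\tag{B.2}$$

With $z=0$, the exponential bound of Lemma 3 yields

$$\operatorname{Var}_\nu(f)\le\kappa\int(f-f(0))^2\,d\mu\le C\kappa M^2\omega^2.\tag{B.3}$$

Next use (B.2) with $z=\pm(r/4)e$ for a unit vector $e$, and subtract. This gives $|\nabla f|\le4\cdot5^kM\omega/r$ on $B(0,r)$.

Let $\bar f=\mathbb E_\nu f$. Some $z_0$ with $|z_0|\le r/2$ has $|f(z_0)-\bar f|\ge\omega/2$. Put $\delta=r/(16\cdot5^kM)$. On $B(z_0,\delta)\subseteq B(0,r)$, the function $f-\bar f$ has constant sign and absolute value at least $\omega/4$. Fix a smooth $\psi$ with $\boldsymbol 1_{B(0,1/2)}\le\psi\le\boldsymbol 1_{B(0,1)}$. Lemma 4 gives

$$
\sup_A|\operatorname{Cov}_\nu(f,\boldsymbol 1_A)|\ge c\left|\int\psi\Big(\frac{x-z_0}{\delta}\Big)(f-\bar f)\,d\nu\right|\ge c\,\kappa^{-1}M^{-d}\omega .
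$$

Together with (B.3), this proves (B.1). ∎

### B.2 Proof of Corollary 1

The first assertion follows from (A.2) and Theorem 1(i).

Now let $\|f\|_{2d+1}\le1$, so that $\|f+P_\theta\|_{2d+1}\le C$ with $C$ depending only on $d$. Then $\omega(\eta)\le C\eta$ in (A.2). Hence, with probability at least $1-\delta$,

$$\tau_{2d}(f+P_\theta)\ge\tau:=c\,\delta\sigma^{2d}.$$

On this event, Lemma 1 applies with $k=2d$, $L=C/\tau$ and $\ell_0=c\tau$. It gives $M\le C\tau^{-(2d+1)}$, and Proposition 1 completes the proof. ∎

### B.3 Proofs for Examples 1 and 2

For Example 1, take the segment $(u_1,u_2)=\frac14(t+\eta,t-\eta)$, $|t|\le1$, with all other $u_j=0$. Apart from two points, $m=1-2\cdot\boldsymbol 1\{|t|<\eta\}$ on it. Lemma 2 applies.

For Example 2, put $z_i=|c_i|(w_i^\top x-b_i)$. After relabeling, $m=\pm\{(z_1)_++(z_2)_+-(z_3)_+\}$. Fix a small $\epsilon>0$. By linear independence, a fixed closed ball in $(0,1)^p$ around the common point contains, for each $\eta\le1/2$, a segment on which

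$$(z_1,z_2,z_3)=\epsilon\,(t+\eta,\ t-\eta,\ 2t),\qquad|t|\le1.$$

On this segment $m=\pm\epsilon\eta\,(1-|t|/\eta)_+$, and Lemma 2 applies again. ∎

### B.4 Proofs of Propositions 2 and 3

**Proposition 2(i).** Let $f_0=u_1u_2+u_1^2u_3/2$. Consider $\Phi_f=(\partial_2f,\partial_1f,\partial_1^2f)$ as a function of $(u_1,u_2,u_3)$, with the other $u_j=0$. We have $\Phi_{f_0}=(u_1,\,u_2+u_1u_3,\,u_3)$ and $\partial_1\partial_2f_0=1$. By Lemma 6, every $f$ near $f_0$ has an interior point $x^*$ at which

$$\partial_1f=\partial_2f=\partial_1^2f=0,\qquad b:=\partial_1\partial_2f\ge\tfrac12.$$

Extend $x^*$ to an interior point of $[0,1]^p$. Take the box centered there with half-sides $\ell^2,\ell^3,\ell^6,\dots,\ell^6$. On this box, Taylor's theorem gives

$$m_f(x^*+z)=m_f(x^*)+bz_1z_2+O(\ell^6).$$

The product $z_1z_2$ has variance $\ell^{10}/9$, and its conditional mean given any single coordinate is zero. Thus every orthogonal split has $\Delta=O(\ell^{12})$, while the variance of $m_f$ is at least $c\ell^{10}$. Let $\ell\to0$.

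**Proposition 2(ii).** Any such function can be written as

$$c_0+c_1(\boldsymbol 1\{u_1>0\}-q_1)(\boldsymbol 1\{u_2>0\}-q_2)$$

with $c_1$ near $4$ and $q_1,q_2$ near $1/2$. Choose a box on which $u_j>0$ has conditional probability $q_j$ for $j=1,2$. On this box the variance is positive, and every orthogonal split has $\Delta=0$. ∎

**Proposition 3.** The hypothesis holds on an open set of points. We may thus choose such a point $x^*\in(0,1)^p$ that is also a Lebesgue point of $h$. Let $e=\nabla m_f(x^*)/|\nabla m_f(x^*)|$ and $\zeta=\min_{j\le d}|e_j|>0$. A unit vector $w$ with fewer than $d$ nonzero coordinates has $(w^\top e)^2\le1-\zeta^2$. Its projection $w_\perp$ onto $e^\perp$ therefore has length at least $\zeta$.

Let $Z=\eta Te+U$, where $T$ is uniform on $[-1,1]$ and $U$ is independent and uniform on a centered cube of side 2 in $e^\perp$. The density of $w_\perp^\top U$ is at most $\sqrt p/(2\zeta)$. Hence $\mathbb P(w^\top Z>b\mid T)$ differs from $\mathbb P(w_\perp^\top U>b)$ by at most $C\eta$. It follows that $|\operatorname{Cov}(T,\boldsymbol 1\{w^\top Z>b\})|\le C\eta$, uniformly over these $w$ and all $b$.

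Fix $\eta$, and take as the cell the support of $x^*+\epsilon Z$. As $\epsilon\to0$, the conditional law of $(\boldsymbol X-x^*)/\epsilon$ converges to that of $Z$ in total variation. Also,

$$\frac{m_f-m_f(x^*)}{\epsilon\eta|\nabla m_f(x^*)|}=T+o(1)$$

uniformly on the cell. For small $\epsilon$, this normalized function is bounded by 2 and has variance at least $1/4$. Its covariance with any $A\in\mathcal A_{d-1}$ is at most $2C\eta$ in absolute value. By (1), $\Delta$ is the absolute covariance times the distance between the two child means, so $\Delta\le8C\eta$. Let $\eta\to0$.

Finally, suppose $f\in\mathcal T_k$. The closed set $\{\partial_jf=0\}$ has empty interior, since otherwise all derivatives in direction $j$ would vanish somewhere. These $d$ nowhere dense sets cannot cover $Q$. ∎

## C Auxiliary Lemmas

### C.1 From derivatives to segments

By equivalence of norms in finite dimensions, there is $\epsilon_k\in(0,1/3]$ such that every polynomial $P(t)=\sum_{j=1}^ka_jt^j/j!$ satisfies $\operatorname{osc}_{[0,1]}P\ge3\epsilon_k\max_j|a_j|$.

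**Lemma 1.** *Let $f\in C^k(Q)$, $L\ge1$ and $0<\ell_0\le1$. Suppose that whenever $|v|=1$ and $x,x+tv\in Q$,*

*(a) $|\partial_v^kf(x+tv)|\le L\,D_kf(x,v)$, and*

*(b) $|\partial_v^kf(x+tv)-\partial_v^kf(x)|\le\epsilon_kD_kf(x,v)$ if $|t|\le\ell_0$.*

*Then Condition 3 holds with exponent $k$ and $M=kd^{k/2}L\ell_0^{-k}/\epsilon_k$.*

*Proof.* Let $J\subseteq I$ be segments in $Q$ with Euclidean lengths $0<\ell_J\le\ell_I\le\sqrt d$. Write $J=\{x+tv:0\le t\le\ell_J\}$ with $|v|=1$. Put

$$a_j=\partial_v^jf(x),\qquad \ell=\min\{\ell_J,\ell_0\},\qquad W=\max_{1\le j\le k}|a_j|\ell^j.$$

Since $\ell\le1$, we have $\ell^kD_kf(x,v)\le W$.

By (b), on $0\le t\le\ell$ the function $f(x+tv)$ differs from its Taylor polynomial of degree $k$ by at most $\epsilon_kW$. That polynomial has oscillation at least $3\epsilon_kW$ there. Hence $\operatorname{osc}_Jf\ge\epsilon_kW$.

Taylor's theorem for $\partial_vf$, together with (a), gives

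$$\ell_I\max_I|\partial_vf|\le\sum_{j=1}^{k-1}|a_j|\ell_I^j+L\,D_kf(x,v)\,\ell_I^k\le kL(\ell_I/\ell)^kW.$$

Finally, $\ell_I/\ell\le(\sqrt d/\ell_0)(\ell_I/\ell_J)$. ∎

### C.2 An obstruction on needles

For $0<\eta\le1/2$, call $b:[-1,1]\to[0,1]$ an *$\eta$-bump* if $b(t)=0$ for $|t|>\eta$ and $b(t)\ge1/2$ for $|t|\le\eta/2$.

**Lemma 2.** *Let $m$ be bounded and measurable. Suppose that a fixed compact subset of $(0,1)^p$ contains, for arbitrarily small $\eta$, a segment $\{z+tw:|t|\le1\}$ with the following property. For all but finitely many $t$, $m$ is continuous at $z+tw$ and $m(z+tw)=c_0+c_1b(t)$, where $c_1\ne0$ and $b$ is an $\eta$-bump. Then $m\notin\mathrm{SID}(\alpha,p)$ for every $\alpha<1$.*

*Proof.* The function $g$ is positive and continuous on $(0,1)^p$. So $\sup h/\inf h\le\Lambda$ on a neighborhood of the compact set, for some $\Lambda<\infty$.

Fix one of the segments. By rescaling $m$, assume $c_0=0$ and $c_1=1$. Let $U$ be a centered unit cube in $w^\perp$, and consider the cell

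$$\boldsymbol t=\{z+tw+\epsilon u:|t|\le1,\ u\in U\}.$$

Let $T$ be the $t$-coordinate of $\boldsymbol X$. By dominated convergence, $\mathbb E_{\boldsymbol t}[m(\boldsymbol X)-b(T)]^2\to0$ as $\epsilon\to0$.

For a halfspace $A$, the fraction $\pi(t)$ of the cross-section at $t$ that lies in $A$ is monotone in $t$. Therefore $\sup_{|t|\le\eta}\pi(t)\le2\int_{-1}^1\pi$, and

$$\mathbb P_{\boldsymbol t}(|T|\le\eta\mid A)\le4\Lambda\eta.$$

The same bound holds for the complement of $A$. Both child means of $b(T)$ thus lie in $[0,4\Lambda\eta]$, and its impurity decrease is at most $16\Lambda^2\eta^2$. On the other hand,

$$\operatorname{Var}_{\boldsymbol t}(b(T))\ge\tfrac14\,\mathbb P_{\boldsymbol t}\{b(T)\ge\tfrac12\}\,\mathbb P_{\boldsymbol t}\{b(T)=0\}\ge\frac{\eta}{16\Lambda^2}.$$

By the seminorm property stated after (1),

$$\limsup_{\epsilon\to0}\ \frac{\sup_A\Delta(\boldsymbol t,A)}{\operatorname{Var}_{\boldsymbol t}(m)}\le256\Lambda^4\eta.$$

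Let $\eta\to0$. ∎

### C.3 Isotropic log-concave densities

A distribution is *isotropic* if it has mean zero and identity covariance.

**Lemma 3.** *There are $r\in(0,1)$, $a>0$ and $K\ge1$, depending only on $d$, such that every isotropic log-concave density $\rho$ on $\mathbb R^d$ satisfies $\rho\ge1/K$ on $B(0,r)$ and $\rho(y)\le Ke^{-a|y|}$ everywhere.*

*Proof.* Theorem 5.14 of Lovász and Vempala (2007) gives constants $c_0,C_0>0$, depending only on $d$, with $\rho\ge c_0$ on $B(0,1/9)$ and $\rho\le C_0$ everywhere. The convex set $\{\rho\ge c_0/e\}$ contains this ball and has volume at most $e/c_0$. So it lies in $B(0,R)$ for some $R$ depending only on $d$. Thus $\rho\le\rho(0)/e$ on the sphere of radius $R$. Log-concavity along rays gives $\rho(y)\le\rho(0)e^{-|y|/R}$ for $|y|\ge R$. ∎

### C.4 Detecting a signed density with halfspaces

**Lemma 4.** *For each $\psi\in C_c^\infty(\mathbb R^d)$ there is $C_\psi<\infty$ such that, for all $F\in L^1(\mathbb R^d)$, $z\in\mathbb R^d$ and $\delta>0$,*

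$$\left|\int\psi\Big(\frac{x-z}{\delta}\Big)F(x)\,dx\right|\le C_\psi\sup_{A\text{ a halfspace}}\left|\int_AF\right|.$$

*Proof.* Translations and dilations preserve the class of halfspaces, so assume $z=0$ and $\delta=1$. Fourier inversion in polar coordinates gives

$$\psi(x)=\int_{\mathbb S^{d-1}}\psi_w(w^\top x)\,dw,\qquad\psi_w(t)=\frac1{2(2\pi)^d}\int_{\mathbb R}|\xi|^{d-1}\widehat\psi(\xi w)e^{i\xi t}\,d\xi.$$

The function $\xi\mapsto\xi|\xi|^{d-1}\widehat\psi(\xi w)$ is continuously differentiable. It and its derivative are bounded in $L^2(\mathbb R)$ uniformly in $w$. By Plancherel's theorem, $\int(1+t^2)|\psi_w'(t)|^2\,dt\le C$. By the Cauchy–Schwarz inequality, $\int|\psi_w'|\le C$. Since $\psi_w$ vanishes at infinity,

$$\psi(x)=\int_{\mathbb S^{d-1}}\int_{\mathbb R}\psi_w'(t)\,\boldsymbol 1\{w^\top x>t\}\,dt\,dw.$$

Multiply by $F$ and apply Fubini's theorem. ∎

**Lemma 5.** *Fix $K,a,b,\delta,R>0$, and let $E(y)=K\exp\{-a|y|+K(y_1)_-\}$ on $\mathbb R^d$. There are $c,C>0$, depending only on these numbers and $d$, with the following property. Suppose that $|F|\le E$, and that $F\ge b$ or $F\le-b$ on a ball of radius $\delta$ contained in $B(0,R)$. Then some halfspace $A$ satisfies $\int_AE\le C$ and $|\int_AF|\ge c$.*

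*Proof.* Put $\eta=\min\{1/2,a/(2K)\}$ and $R_1=R+1$. Let $\mathcal H$ consist of the halfspaces $\{w^\top y>t\}$ with $|w-e_1|<\eta$ and $t\ge-R_1$. On each of them $(y_1)_-\le R_1+\eta|y|$, and so

$$E(y)\le Ke^{KR_1}e^{-a|y|/2}.\tag{C.1}$$

Thus $\int_AE\le C$ for every $A\in\mathcal H$.

Suppose that no $c$ works. Then there are admissible $F_n$ with $\sup_{A\in\mathcal H}|\int_AF_n|\to0$. After changing signs and passing to a subsequence, we may assume that $F_n\ge b$ on its ball and that the centers of these balls converge. We may also assume that $F_n/E$ converges weak-$*$ in $L^\infty(\mathbb R^d)$ to some $F/E$. The limit satisfies $|F|\le E$, and $F\ge b$ almost everywhere on a ball inside $B(0,R)$. Since $E\boldsymbol 1_A$ is integrable, $\int_AF=0$ for all $A\in\mathcal H$.

For every integer $j\ge0$ and $|w-e_1|<\eta$, Fubini's theorem now gives

$$
\int(R_1+w^\top y)_+^{j+1}F(y)\,dy=(j+1)\int_{-R_1}^\infty(R_1+t)^j\int_{\{w^\top y>t\}}F(y)\,dy\,dt=0.
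$$

By (C.1), we may differentiate the left side $j$ times in $w$ under the integral sign. At $w=e_1$, this shows that every monomial of degree $j$ has integral zero against $(R_1+y_1)_+F(y)$.

This last function decays exponentially by (C.1), so its Fourier transform is real-analytic. All derivatives of the transform vanish at the origin, so the transform is identically zero. Hence $F=0$ almost everywhere on $\{y_1>-R_1\}$. This set contains $B(0,R)$, a contradiction. ∎

### C.5 Persistence of zeros

**Lemma 6.** *Let $\Phi_0(z)=z+O(|z|^2)$ near $0\in\mathbb R^k$. For every sufficiently small $r>0$, each continuous map $\Phi$ with $|\Phi-\Phi_0|\le r/2$ on $\{|z|\le r\}$ has a zero in that ball.*

*Proof.* For small $r$, we have $|\Phi_0(z)-z|\le r/2$ on the ball. Then $z\mapsto z-\Phi(z)$ maps the ball into itself, and it has a fixed point by Brouwer's theorem. ∎
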